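# Distributed Linear Quadratic Tracking of Neighborhood Averages: The Exact Trade-off Between Local and Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single integrator agents on a connected undirected graph, each with a quadratic cost for tracking its neighborhood average. In the protocol of Jiao, Trentelman and Camlibel, an agent does not know the future of this average and treats it as constant. We ask what happens to the global cost if the agents forecast better. Local costs are summed with weights equal to degree plus one, which on regular graphs is the original global cost up to a factor. For every graph, we determine the exact trade-off between local optimality in hindsight and global optimality. If the summed local costs must be within a factor $\ell\in(1,2]$ of their hindsight optima, the best global factor that can be guaranteed on all graphs is $\ell/(2\sqrt{\ell-1})$. Accurate forecasts therefore force poor worst-case performance. A graph-independent multi-hop law attains the bound. For identical agents with arbitrary linear dynamics on a finite horizon, a local factor $\ell$ and a global factor $\rho$ can always be achieved together if and only if $1/\ell+1/\rho\le1$.

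## I. Introduction

In distributed linear quadratic (LQ) control, a network of agents has to reach consensus at small quadratic cost. Jiao, Trentelman and Camlibel [1] showed that the optimal diffusive gain depends on the whole graph and on all initial states. They therefore split the global cost into local costs, in which each agent tracks the average state of its neighborhood. Minimizing a local cost requires the future of that average. Their agents freeze it at its latest sample, and the resulting protocol achieves consensus.

Freezing is a very crude forecast, and one might expect a better one to improve the network. In this paper we ask: *how small can the global cost be if the agents nearly solve their local problems?* We will see that the frozen forecast becomes globally optimal under fast sampling and small discounting. Any gain in accuracy beyond that limit has a price, which we compute exactly.

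The optimal and suboptimal designs in [2], [3] concern the global cost alone, and [1] gives no cost bound for its protocol. Local prediction is known to speed up averaging [4], where the criterion is the convergence rate. The inefficiency of exact equilibria in LQ differential games was studied for a scalar state in [5] and for mean field games in [6]. The closest models to ours are the neighborhood tracking games of [7], [8], whose feedback equilibria are computed on vertex-transitive graphs. We treat approximate local optimality, at every accuracy and on every connected graph. To our knowledge, this trade-off has not been determined before.

Three ideas are borrowed from other settings. Spectral comparison of selfish and optimal behavior appears in [9] for a static opinion game. The efficiency of approximate equilibria was studied in [10] for congestion games. Comparison with a hindsight optimum is the criterion of competitive control [11].

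Our contributions, all for the degree-weighted costs of Section II, are the following.

1. We minimize in closed form the global cost plus any nonnegative multiple of the forecast error, for every graph and initial state. This gives the exact trade-off curve of each graph, and the worst-case curve $\ell/(2\sqrt{\ell-1})$.
2. We attain the worst-case curve by a graph-independent polynomial feedback using at most $\pi/\sqrt{2(\ell-1)}$ hops. This order is optimal among such feedbacks.
3. For $8-4\sqrt3\le\ell\le2$, we add one stored sample to the protocol of [1]. This approaches the curve, uniformly over graphs, as the sampling period tends to zero.
4. We find the exact worst-case trade-off over all identical linear agents on finite horizons.

The paper is organized as follows. Section II formulates the problem, and Section III relates local optimality to forecasting. The trade-off is derived in Section IV and realized by decentralized designs in Section V. Section VI treats general dynamics. An example and conclusions follow in Sections VII and VIII.

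### Notation

All graphs $\mathcal G$ are connected, simple and undirected, with $N\ge2$ nodes. The adjacency matrix is $A$, the degree matrix is $D=\operatorname{diag}(d_i)$, and $L=D-A$. We put
$$G=(D+I)^{-1}(A+I),\qquad M=I-G=(D+I)^{-1}L .$$
On $\mathbb R^N$ we use the norm $|x|^2=\sum_i(d_i+1)x_i^2$. The matrix $M$ is self-adjoint in the associated inner product, and its eigenvalues satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N<2$, see [1]. We fix orthonormal eigenvectors $v_1,\dots,v_N$ and write
$$\kappa(\lambda)=\frac{|1-\lambda|}{1+\lambda},\qquad \kappa_{\mathcal G}=\max_{j\ge2}\kappa(\lambda_j)<1 .$$
The norm of $L^2(0,\infty)$ is $\|\cdot\|$.

## II. Local and Global Cost Functionals

Consider the agents $\dot x_i=u_i$, $x(0)=x_0$, with neighborhood averages $a=Gx$. The local cost of agent $i$ in [1] is
$$J_i=\|x_i-a_i\|^2+\|u_i\|^2 .$$
Here the weights $q,r$ of [1] have been normalized to one by rescaling time and cost. Our global cost is
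$$J=\sum_i(d_i+1)J_i=\int_0^\infty |Mx|^2+|u|^2\,dt. \tag{1}$$
This belongs to the general class of cost functionals in [1]. The weights do not affect any local problem, and on regular graphs $J$ is a multiple of $\sum_iJ_i$. An input is *admissible* if $J<\infty$.

Given the realized signal $a_i$, the best that agent $i$ could have done is
$$H_i=\min_{z(0)=x_i(0)}\ \|z-a_i\|^2+\|\dot z\|^2 .$$
As in [1], $a_i$ is treated here as a given reference signal. We put $H=\sum_i(d_i+1)H_i$ and call $R=J-H\ge0$ the *regret*.

Write $x=\sum_j\xi_jv_j$. Since $H$ is the minimum of $\int|z-Gx|^2+|\dot z|^2dt$ over vector trajectories starting at $x_0$, both $J$ and $H$ are sums over the modes. A mode $\xi$ with eigenvalue $\lambda$ contributes
$$J^\lambda=\lambda^2\|\xi\|^2+\|\dot\xi\|^2,\qquad H^\lambda=\min_{z(0)=\xi(0)}\|z-(1-\lambda)\xi\|^2+\|\dot z\|^2,$$
and $R^\lambda=J^\lambda-H^\lambda\ge0$. For $\lambda=0$, all three vanish if $\xi$ is constant. This will be the case in all our constructions.

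For $\lambda>0$, finite cost implies $\xi(t)\to0$, and hence $J^\lambda=\lambda\xi(0)^2+\|\dot\xi+\lambda\xi\|^2$. Thus every admissible input achieves consensus, and the minimal global cost is
$$J^*=\sum_j\lambda_j\xi_j(0)^2=x_0^\top Lx_0 .$$
It is attained only by $u=-Mx$ (compare [2]).

**Definition 1.** Let $\ell,\rho\ge1$. An admissible input is *$\ell$-locally optimal* if $J\le\ell H$, and *$\rho$-globally optimal* if $J\le\rho J^*$. We denote by $\rho_{\mathcal G}(\ell)$ the least $\rho$ such that, for every $x_0$, some input has both properties.

No information constraint is imposed. Lower bounds on $\rho_{\mathcal G}$ therefore apply to all protocols, including nonlinear and centralized ones.

## III. The LQ Tracking Problem with Forecasts

In this section we identify the regret with a forecast error. We need the following form of the classical tracking solution [12].

**Lemma 1.** *Let $a$ be a scalar signal with $\dot a\in L^2$, and let $f(t)=\int_0^\infty e^{-s}a(t+s)\,ds$. Every $z$ of finite tracking cost satisfies*
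$$\|z-a\|^2+\|\dot z\|^2=(z(0)-f(0))^2+\|f-a\|^2+\|\dot z+z-f\|^2 .$$
*The optimal control is $\dot z=f-z$.*

*Proof.* We have $\dot f=f-a=\int_0^\infty e^{-s}\dot a(\cdot+s)\,ds\in L^2$. So $y=z-f$ and $\dot y$ lie in $L^2$, and $y(t)\to0$. Now integrate the identity
$$(y+\dot f)^2+(\dot y+\dot f)^2=-2y\dot y+\dot f^2+(\dot y+y+\dot f)^2 .$$
The control $\dot z=f-z$ gives $\dot y=-y-\dot f$, so its cost is finite. ∎

Suppose that at time $t$ agent $i$ optimizes against a forecast $\hat a_i(\cdot\,|\,t)$. It then applies $u_i=\hat f_i-x_i$, where $\hat f_i(t)=\int_0^\infty e^{-s}\hat a_i(t+s\,|\,t)\,ds$. By Lemma 1,
$$J_i-H_i=\|u_i+x_i-f_i\|^2=\|\hat f_i-f_i\|^2 . \tag{2}$$
The regret is thus exactly the squared error in the part of the forecast that the agent uses.

For an exponential mode $\xi=\xi(0)e^{-kt}$ with $k,\lambda>0$, we have $f=(1-\lambda)\xi/(1+k)$. This gives
$$J^\lambda=(\lambda^2+k^2)\|\xi\|^2=\frac12\Big(\frac\lambda k+\frac k\lambda\Big)\lambda\xi(0)^2,\qquad R^\lambda=\Big(\frac{\lambda-k^2}{1+k}\Big)^2\|\xi\|^2. \tag{3}$$

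The protocol of [1], with sampling period $T$ and discount factor $\alpha$, is
$$u(t)=\gamma\,(Gx(nT)-x(t)),\quad t\in[nT,(n+1)T),\qquad\gamma=\sqrt{1+\alpha^2}-\alpha .$$
An elementary estimate for it will serve as our benchmark.

**Proposition 2.** *On every graph, this protocol satisfies $J\le\sqrt{1+\alpha^2}\,e^{2T}J^*$.*

*Proof.* Take a mode with $\lambda>0$ and $\xi(0)=1$. For $0\le\tau\le T$,
$$\xi(nT+\tau)=\big(1-\lambda(1-e^{-\gamma\tau})\big)\xi(nT).$$
This period therefore costs at most $\lambda^2(1+\gamma^2)T\xi(nT)^2$. With $b=1-e^{-\gamma T}\ge\gamma Te^{-\gamma T}$,
$$\sum_n\xi(nT)^2=\frac1{\lambda b(2-\lambda b)}\le\frac{e^{2\gamma T}}{2\lambda\gamma T}.$$
Finally, $(1+\gamma^2)/(2\gamma)=\sqrt{1+\alpha^2}$ and $\gamma\le1$. ∎

## IV. The Centralized Optimal Trade-off

In this section we compute $\rho_{\mathcal G}$, starting with a single mode. For $\nu\in[0,1]$ and $\kappa\in[0,1)$, define
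$$\Phi(\nu,\kappa)=\frac{2-\nu(3-\nu)\kappa^2}{2(1-\nu\kappa^2)^{3/2}},\qquad \Psi(\nu,\kappa)=1+\frac{(1-\nu)^2\kappa^2}{2-(1+\nu)\kappa^2}.$$
For $\kappa>0$, the function $\Psi(\cdot,\kappa)$ decreases strictly from $2/(2-\kappa^2)$ to $1$.

**Lemma 3.** *Let $\lambda>0$ and $\kappa=\kappa(\lambda)$, and fix $\xi(0)$. For every $\nu\in[0,1]$ there is a trajectory with*
$$J^\lambda=\Phi(\nu,\kappa)\,\lambda\xi(0)^2=\Psi(\nu,\kappa)\,H^\lambda .$$
*If $\nu<1$ and $p=\nu/(1-\nu)$, this trajectory minimizes $J^\lambda+pR^\lambda$, and the minimum is $\lambda\xi(0)^2(1-\nu\kappa^2)^{-1/2}$.*

*Proof.* We first reduce the problem to plane geometry. Let $X(\omega)$ be the unitary sine transform of $\xi$, and $U(\omega)$ the unitary cosine transform of $\dot\xi$. Integration by parts gives
$$U=\omega X-c,\qquad c=\sqrt{2/\pi}\,\xi(0).$$
Conversely, any $X,U\in L^2$ satisfying this relation come from a finite-cost trajectory with the given initial value. Indeed, after subtracting the transforms belonging to $\xi(0)e^{-t}$, the remainder defines an odd function in the Sobolev space $H^1(\mathbb R)$.

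The same description applies to the competitor $z$ in $H^\lambda$. Hence
$$H^\lambda=\int_0^\infty\min_Z\big[(Z-(1-\lambda)X)^2+(\omega Z-c)^2\big]d\omega=\int_0^\infty\frac{(\omega\lambda X-U)^2}{1+\omega^2}\,d\omega .$$
Introduce the plane vectors
$$\zeta=(\lambda X,-U),\qquad e_\lambda=\frac{(\omega,\lambda)}{\sqrt{\omega^2+\lambda^2}},\qquad e_1=\frac{(\omega,1)}{\sqrt{\omega^2+1}} .$$
The costs and the constraint become
$$J^\lambda=\int\zeta\cdot\zeta\,d\omega,\qquad H^\lambda=\int(e_1\cdot\zeta)^2d\omega,\qquad e_\lambda\cdot\zeta=b:=\frac{\lambda c}{\sqrt{\omega^2+\lambda^2}} . \tag{4}$$
The angle $\theta$ between $e_\lambda$ and $e_1$ satisfies
$$\sin^2\theta=\frac{\omega^2(1-\lambda)^2}{\omega^2(1+\lambda)^2+(\omega^2-\lambda)^2}\le\kappa^2, \tag{5}$$
with equality at $\omega=\sqrt\lambda$. This bound is the planar Kantorovich inequality [13].

We can now minimize at each frequency. Let $e_\perp$ be a unit vector orthogonal to $e_1$. The integrand of $J^\lambda+pR^\lambda$ is the quadratic form of $I+p\,e_\perp e_\perp^\top$, whose inverse is $I-\nu e_\perp e_\perp^\top$. Its minimum on the line $e_\lambda\cdot\zeta=b$ is therefore $b^2/(1-\nu\sin^2\theta)$, attained at
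$$\zeta_\nu=\frac{b\,\big(e_\lambda-\nu(e_\lambda\cdot e_\perp)e_\perp\big)}{1-\nu\sin^2\theta}. \tag{6}$$
Put $B=(1+\lambda)\sqrt{1-\nu\kappa^2}$. The integral of the minimum is
$$V(\nu)=\lambda^2c^2\int_0^\infty\frac{(1+\omega^2)\,d\omega}{(\omega^2-\lambda)^2+B^2\omega^2}=\lambda^2c^2\,\frac{\pi}{2B}\Big(\frac1\lambda+1\Big)=\frac{\lambda\xi(0)^2}{\sqrt{1-\nu\kappa^2}} .$$
The integral is evaluated using the symmetry $\omega\mapsto\lambda/\omega$ and the substitution $s=\omega-\lambda/\omega$.

By (6), the regret of the minimizer is
$$R^\lambda=\int\frac{b^2(1-\nu)^2\sin^2\theta}{(1-\nu\sin^2\theta)^2}\,d\omega=(1-\nu)^2V'(\nu).$$
Thus $J^\lambda=V-\nu(1-\nu)V'$ and $H^\lambda=V-(1-\nu)V'$, which are the stated formulas. By (5) and dominated convergence, they remain valid for (6) with $\nu=1$. ∎

Summing over the modes solves the problem for every initial state.

**Theorem 4.** *For every graph, every $x_0$ and every $\nu\in[0,1)$,*
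$$\min_u\Big(J+\frac{\nu}{1-\nu}R\Big)=\sum_{j=2}^N\frac{\lambda_j\,\xi_j(0)^2}{\sqrt{1-\nu\,\kappa(\lambda_j)^2}} .$$

We can now prove our main result.

**Theorem 5.** *Consider the cost (1), and let $\kappa=\kappa_{\mathcal G}$.*

*(i) If $\ell\ge2/(2-\kappa^2)$, then $\rho_{\mathcal G}(\ell)=1$. If $1\le\ell<2/(2-\kappa^2)$, then*
$$\rho_{\mathcal G}(\ell)=\Phi(\nu,\kappa),\quad\text{where }\nu\in(0,1]\text{ solves }\Psi(\nu,\kappa)=\ell .$$
*In particular, $\rho_{\mathcal G}(1)=\max_{j\ge2}(1+\lambda_j)/(2\sqrt{\lambda_j})$.*

*(ii) For $1<\ell\le2$,*
$$\sup_{\mathcal G}\rho_{\mathcal G}(\ell)=\rho^*(\ell):=\frac{\ell}{2\sqrt{\ell-1}} .$$
*The supremum is approached on cycles as $N\to\infty$. On cycles, $\rho_{\mathcal G}(1)\sim\sqrt3N/(4\pi)$.*

*Proof.* Put $\varepsilon=1-1/\ell$, so that $\ell$-local optimality means $R\le\varepsilon J$. Suppose that a minimizer of $J+pR$ has costs $J_0$ and $R_0=\varepsilon J_0$. Then every $\ell$-locally optimal input satisfies
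$$(1+p\varepsilon)J\ge J+pR\ge J_0+pR_0=(1+p\varepsilon)J_0 . \tag{7}$$

Let $F(\kappa)$ denote the value claimed in (i), for fixed $\ell$. Take $x_0=v_j$ with $\kappa(\lambda_j)=\kappa$. For $1<\ell<2/(2-\kappa^2)$, Lemma 3 and (7) give $\rho_{\mathcal G}(\ell)\ge F(\kappa)$. For $\ell=1$, let $\nu\to1$ in Theorem 4. In the remaining case the lower bound is trivial.

Next we show that $F$ is nondecreasing. For $\ell=1$ this is clear, since $F(\kappa)=(1-\kappa^2)^{-1/2}$. Let $\ell>1$ and $\kappa'\le\kappa$. We may assume $\ell<2/(2-\kappa'^2)$, since otherwise $F(\kappa')=1$. Choose $\nu'$ with $\Psi(\nu',\kappa')=\ell$, and put $p'=\nu'/(1-\nu')$. Then
$$(1+p'\varepsilon)F(\kappa')=(1-\nu'\kappa'^2)^{-1/2}\le(1-\nu'\kappa^2)^{-1/2}\le(1+p'\varepsilon)F(\kappa).$$
The last step compares the minimum in Lemma 3, for the parameter $\nu'$, with the trajectory that realizes $F(\kappa)$.

For arbitrary $x_0$, Lemma 3 gives each mode $j\ge2$ a trajectory with $J^{\lambda_j}\le\ell H^{\lambda_j}$ and $J^{\lambda_j}=F(\kappa(\lambda_j))\lambda_j\xi_j(0)^2$. Summing and using monotonicity proves (i).

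For (ii), the case $\ell=2$ is immediate. If $1<\ell<2$ and $\kappa$ is close to $1$, then $s=1-\nu$ is the positive root of
$$\kappa^2s^2=(\ell-1)\big(2(1-\kappa^2)+\kappa^2s\big).$$
As $\kappa\to1$ we obtain $s\to\ell-1$ and $F(\kappa)\to\ell/(2\sqrt{\ell-1})$. On the cycle, $\lambda_2=\frac43\sin^2(\pi/N)$. This gives $\kappa_{\mathcal G}\to1$ and the last assertion. ∎

Local optimality was defined for the sum of the costs. The curve $\rho^*$ is unchanged if it is required of every agent separately.

**Proposition 6.** *Let $1<\ell\le2$. For every graph and every $x_0$, there is a $\rho^*(\ell)$-globally optimal input, not necessarily locally computable, with $J_i\le\ell H_i$ for all $i$.*

*Proof.* Put $\eta=\sqrt{\ell-1}$, so that $\rho^*(\ell)=\frac12(\eta+1/\eta)$. Let each mode with $\lambda>0$ decay at the rate $k>0$ that solves $k^2+\eta(1-\lambda)k=\lambda$. In this mode,
$$\dot\xi+\xi-f=\frac{\lambda-k^2}{1+k}\,\xi=\eta\,(a-f).$$
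Hence $u_i+x_i-f_i=\eta(a_i-f_i)$ for every agent. Lemma 1 gives $J_i-H_i=\eta^2\|f_i-a_i\|^2\le\eta^2H_i$. Moreover,
$$\frac\lambda k=1-\frac{(1-\eta)(1-\lambda)}{1+k}\in[\eta,2-\eta]\subset[\eta,1/\eta],$$
so (3) gives the global bound. ∎

**Remark 7.** On a $d$-regular graph, $x_i-a_i$ is $d/(d+1)$ times the deviation of $x_i$ from the average of its neighbors alone. After rescaling time, this section therefore also applies with $M=L/d$, whose spectrum lies in $[0,2]$. Then $H_i$ is the cost of a true best response to the other agents' inputs. So, in the worst case over regular graphs and initial states, the best $\ell$-approximate open-loop Nash equilibrium loses exactly the factor $\rho^*(\ell)$.

## V. Decentralized Computation

We now attain $\rho^*$ with laws whose coefficients do not depend on the graph or the initial state. Throughout this section, $1<\ell\le2$ and $\eta=\sqrt{\ell-1}$.

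**Lemma 8.** *Suppose that $k,\lambda>0$ satisfy*
$$\eta\le\lambda/k\le1/\eta,\qquad|\lambda-k^2|\le\eta k(1+k). \tag{8}$$
*Then the mode $\xi(0)e^{-kt}$ has $J^\lambda\le\rho^*(\ell)\lambda\xi(0)^2$ and $J^\lambda\le\ell H^\lambda$.*

*Proof.* The first bound follows from (3). Also by (3), $R^\lambda\le\eta^2k^2\|\xi\|^2$ and $J^\lambda\ge(1+\eta^2)k^2\|\xi\|^2$. Hence $R^\lambda\le\eta^2H^\lambda$. ∎

### A. Polynomial feedback

If $k$ is a polynomial of degree $m$, then $k(M)x$ is computed by $m$ rounds of neighborhood averaging. We use Chebyshev expansions, as is common in distributed filtering [14].

**Theorem 9.** *There is a polynomial $k$, depending only on $\ell$, with $k(0)=0$ and degree at most $\pi/\sqrt{2(\ell-1)}$, such that $u=-k(M)x$ is $\ell$-locally and $\rho^*(\ell)$-globally optimal for every graph and every $x_0$.*

*Conversely, let $\ell\le5/4$. Any polynomial $k$ with $k(0)=0$ whose feedback is $\ell$-locally optimal on all cycles, for all $x_0$, has degree at least $c_0/\sqrt{\ell-1}$. Here $c_0>0$ is an absolute constant.*

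*Proof.* Put $g=1/\eta$. We verify (8) for $0<\lambda\le2$.

*Case $g\le2$.* Take $k=\lambda\beta$ with $\beta=g-(g-1)\lambda/2\in[1,g]$. The first condition in (8) is clear, and the second reads $g|1-\lambda\beta^2|\le\beta+\lambda\beta^2$. One side follows from $g-\beta\le\lambda/2$. For the other, $\beta(g-\beta)\le g^2/4\le1$ gives
$$(g-1)\lambda\beta^2=2(g-\beta)\beta^2\le2\beta\le g+\beta .$$

*Case $g>2$.* Let $C_n$ be the Chebyshev polynomials of the first kind. The Fourier series of $|\sin(\phi/2)|$, with $\lambda=1-\cos\phi$, gives
$$\sqrt\lambda=\sum_{n\ge1}c_n\big(1-C_n(1-\lambda)\big),\qquad c_n=\frac{4\sqrt2}{\pi(4n^2-1)} .$$
Let $k_m$ be the $m$-th partial sum. With $\bar m=m+\frac12$, put
$$g_m=\sum_{n\le m}n^2c_n=\frac{\sqrt2}{\pi}\,\Gamma,\qquad \Gamma=\bar m-\frac1{4\bar m}\ge m .$$
Since $0\le1-C_n(1-\lambda)\le\min(2,n^2\lambda)$, we have $0<k_m\le\min(\sqrt\lambda,g_m\lambda)$. We claim that
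$$\lambda\le k_m^2+k_m/g_m . \tag{9}$$

With $y=g_m\sqrt\lambda$ and $z=g_mk_m$, the claim reads $y^2\le z^2+z$. We use two lower bounds on $z$. First,
$$y-z\le2g_m\sum_{n>m}c_n=\frac{4\Gamma}{\pi^2\bar m}<0.406 .$$
Second, $|C_n''|\le n^2(n^2-1)/3$ on $[-1,1]$, and
$$\sum_{n\le m}\frac{4n^2(n^2-1)}{4n^2-1}\le\sum_{n\le m}\Big(n^2-\frac34\Big)\le\frac{\bar m^3}3-\frac{\bar m}4\le\frac{\Gamma^3}3 .$$
Taylor's formula then gives $z\ge y^2-\pi^2y^4/36$.

If $y\le1.3$, the second bound implies $z\ge\pi y^2/6$, and so $z^2+z\ge y^2$. If $y\ge1.3$, the first bound implies $z^2+z-y^2\ge0.188y-0.242>0$. This proves (9).

Now take the largest $m$ with $g_m\le g$, and set $k=(g/g_m)k_m$. Then $1\le m\le\pi g/\sqrt2$ and $g-g_m<(m+1)^2c_{m+1}<\frac12$. By (9), $\lambda-k^2\le\eta k$. In the other direction,
$$k^2-\lambda\le k^2\big(1-g_m^2/g^2\big)\le2k^2(g-g_m)/g\le\eta k^2 .$$
Finally, $w=\lambda/k$ satisfies $w\ge\eta$ and $w(w-\eta)\le\lambda\le2<g(g-\eta)$. Hence $w<g$, and (8) holds.

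*Converse.* At a nonzero eigenvalue $\lambda\le4/3$ of a cycle, finite cost requires $k=k(\lambda)>0$. From $R^\lambda\le\eta^2J^\lambda$ and (3),
$$|\lambda-k^2|\le\eta(1+k)(\lambda+k),\qquad\text{so}\qquad|\sqrt\lambda-k|\le\tfrac2{\sqrt3}\,\eta(1+k).$$
For $\eta\le\frac12$ this yields $|\sqrt\lambda-k(\lambda)|\le7\eta$. These eigenvalues are dense in $[0,4/3]$. Hence $\frac{\sqrt3}2k(4s^2/3)$ approximates $|s|$ on $[-1,1]$ within $7\eta$. By Bernstein's theorem [15], a polynomial of degree $n\ge1$ has uniform error at least an absolute constant times $1/n$. ∎

### B. Sampled forecasts

We return to the information pattern of [1], in which agent $i$ receives only the samples $a_i(nT)$. It now stores the previous sample and forms the slope
$$s_{i,n}=\frac{a_i(nT)-a_i((n-1)T)}{T},\qquad s_{i,0}=0 .$$
It uses the damped trend forecast (compare [16])
$$\hat a_i(nT+\tau)=a_i(nT)+h(1-e^{-\tau/h})s_{i,n},\qquad h=1/\eta-1 .$$
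By Lemma 1, its optimal control for $0\le\tau<T$ is
$$u_i(nT+\tau)=a_i(nT)-x_i(nT+\tau)+\psi(\tau)s_{i,n},\qquad\psi(\tau)=h-\frac{h^2e^{-\tau/h}}{1+h}. \tag{10}$$
For $h=0$ we set $\psi=0$, which is the protocol of [1] without discounting.

**Theorem 10.** *Let $8-4\sqrt3\le\ell\le2$. There are $T_0,C>0$, depending only on $\ell$, such that for $0<T\le T_0$, every graph and every $x_0$, the protocol (10) achieves consensus and satisfies*
$$J\le(1+C\sqrt T)\,\ell H,\qquad J\le(1+C\sqrt T)\,\rho^*(\ell)J^* .$$

*Proof.* The mode $\lambda=0$ stays constant. Fix $0<\lambda\le2$ and $\xi(0)=1$, and put
$$\mu=1-\lambda,\qquad w=\eta+(1-\eta)\lambda\in[\eta,2-\eta],\qquad k=\lambda/w .$$

We first check (8). Its first condition is clear, and its second reads $|w^2-\lambda|\le\eta(w+\lambda)$. The assumption on $\ell$ means $\eta^2-4\eta+1\le0$. Therefore
$$w^2-\eta w\le(1-\eta)(2-\eta)\lambda\le(1+\eta)\lambda ,$$
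which is one side. The other side is $w^2-(1-\eta)w+\eta\ge0$, which holds because the discriminant $\eta^2-6\eta+1$ is negative.

It remains to compare $\xi$ with $e^{-kt}$. All $O$-constants below depend only on $\eta$. Write $\xi_n=\xi(nT)$, $\xi_{-1}=1$ and $s_n=\mu(\xi_n-\xi_{n-1})/T$. Solving (10) gives
$$\xi(nT+\tau)=\xi_n-\lambda(1-e^{-\tau})\xi_n+\chi(\tau)s_n,\qquad\chi(\tau)=\int_0^\tau e^{s-\tau}\psi(s)\,ds . \tag{11}$$
The functions $b=(1-e^{-T})/T$ and $c=\chi(T)/T$ are smooth in $T$, with values $1$ and $1-\eta$ at $T=0$. The recursion for $\xi_n$ has characteristic equation
$$(z-1)(z-c\mu)+Tb\lambda z=0 .$$
Substituting $z=1-T\lambda y$ gives $y(1-c\mu-T\lambda y)=b(1-T\lambda y)$. At $T=0$ this is $yw=1$. By the implicit function theorem and compactness of $[0,2]$, there is a root $z_1=1-T\lambda(1/w+O(T))$.

For small $T$, the other root $z_2=c\mu/z_1$ satisfies $|z_2|\le\vartheta:=1-\eta/2$, and $z_1-z_2\ge\eta/4$. Since $\xi_1=1-Tb\lambda$, we get
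$$\xi_n=(1-\epsilon)z_1^n+\epsilon z_2^n,\qquad\epsilon=O(T\lambda).$$
In particular $s_n=O(\lambda)(z_1^n+\vartheta^n)$. By (11), on the $n$-th period both $\xi-\xi_n$ and $\dot\xi-(\xi_{n+1}-\xi_n)/T$ are $O(T\lambda)(z_1^n+\vartheta^n)$. Consequently,
$$\dot\xi+k\xi=O(\lambda)(Tz_1^n+\vartheta^n),\qquad\|\dot\xi+k\xi\|^2=O(\lambda T^2+\lambda^2T)=O(\lambda T).$$

The difference $\delta=\xi-e^{-kt}$ vanishes at $0$ and at infinity, so $\|\dot\delta\|^2+k^2\|\delta\|^2=\|\dot\xi+k\xi\|^2$. As $\lambda\le2k$, it follows that $H^\lambda(\delta)\le J^\lambda(\delta)=O(\lambda T)$.

By (4), $\sqrt{J^\lambda}$ and $\sqrt{H^\lambda}$ are seminorms on trajectories. For $e^{-kt}$ we have $J^\lambda\ge\lambda$ and, by Lemma 8, $H^\lambda\ge\lambda/2$. Replacing $e^{-kt}$ by $\xi$ therefore changes each cost by a factor $1+O(\sqrt T)$. Apply Lemma 8 and sum over the modes. ∎

## VI. General Agent Dynamics

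The geometry in (4) is not specific to single integrators. Let the agents have outputs $y_i=y_i^0+Pu_i$, where $y_i^0$ is the free response and $P$ is a common compact operator between real Hilbert spaces. Put
$$a_i=\sum_jG_{ij}y_j,\qquad J_i=\|y_i-a_i\|^2+\|u_i\|^2,\qquad H_i=\min_v\|y_i^0+Pv-a_i\|^2+\|v\|^2 ,$$
with the norms of these spaces. Define $J$ and $H$ as the weighted sums, and $J^*$ as the minimum of $J$. This covers identical finite-dimensional linear systems without feedthrough on a finite horizon, with running and terminal tracking costs.

**Theorem 11.** *Fix a graph and $\ell,\rho\ge1$. An input that is both $\ell$-locally and $\rho$-globally optimal exists for every such $P$ and all free responses if and only if*
$$\arccos\frac1{\sqrt\ell}+\arccos\frac1{\sqrt\rho}\ \ge\ \arcsin\kappa_{\mathcal G}. \tag{12}$$
*This holds for all graphs if and only if $1/\ell+1/\rho\le1$.*

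*Proof.* Expand in the eigenvectors of $M$ and the singular vectors of $P$. On the components with $\lambda=0$, on $\ker P$, and on $(\operatorname{im}P)^\perp$, zero input gives $J=H=J^*$.

Every other component is a scalar problem $y=y^0+u/\omega$, where $1/\omega$ is the singular value. With $\zeta=(\lambda y,-u)$, it contributes $\zeta\cdot\zeta$ to $J$ and $(e_1\cdot\zeta)^2$ to $H$. The constraint is $e_\lambda\cdot\zeta=b$ for a constant $b$, so it contributes $b^2$ to $J^*$.

If $b=0$, take $\zeta=0$. Otherwise, the component meets both requirements when the line through $\zeta$ is within angle $\arccos\rho^{-1/2}$ of $e_\lambda$ and within angle $\arccos\ell^{-1/2}$ of $e_1$. By (5) and (12), such a line exists between $e_\lambda$ and $e_1$. Summing gives an input with $J\le\rho J^*<\infty$ and $J\le\ell H$.

For necessity, choose $j$ with $\kappa(\lambda_j)=\kappa_{\mathcal G}$. Take single integrators with $x_0=v_j$ and terminal output $y_i=x_i(1/\lambda_j)$. Only one component has $b\ne0$, and it has $\omega=\sqrt{\lambda_j}$, so $\theta=\arcsin\kappa_{\mathcal G}$. We may assume that $\phi=\arccos\ell^{-1/2}<\theta$.

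As $\nu$ runs from $0$ to $1$, the direction of the minimizer (6) turns from $e_\lambda$ to $e_1$. If $\ell>1$, choose $\nu$ for which its angle with $e_1$ is $\phi$. By (7), every $\ell$-locally optimal input has
$$J\ge J^*/\cos^2(\theta-\phi).$$
For $\ell=1$, the same bound follows by letting $\nu\to1$ in $J+pR\ge J^*/(1-\nu\sin^2\theta)$. This proves (12).

Finally, $\sup_{\mathcal G}\kappa_{\mathcal G}=1$, and the left side of (12) is at least $\pi/2$ exactly when $1/\ell+1/\rho\le1$. ∎

## VII. Example

Take the example of [1], the cycle with six nodes and $x_0=(1,2,-1,-2,1,3)^\top$. The nonzero eigenvalues of $M$ are $1/3$, $1$ and $4/3$. Their eigenspaces carry the fractions $37/84$, $39/84$ and $8/84$ of $J^*$.

In the limit $T,\alpha\to0$, the frozen forecast gives $J=J^*$, and Lemma 3 with $\nu=0$ gives $J/H\approx1.059$. Perfect forecasts ($\nu=1$) give $J=H$ and $J/J^*\approx1.069$. On a cycle with $600$ nodes, perfect forecasts cost about $83$ times the optimum from the worst initial state. The bound of Proposition 2 for the frozen forecast is the same on both cycles.

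Since $\rho^*(5/4)=5/4$, the best common factor over all graphs is $5/4$. By the proof of Theorem 9, it is attained by the two-hop law
$$u=-2Mx+\tfrac12M^2x .$$
By Theorem 10, it is approached by (10) with $h=1$ as $T\to0$. For the class of agents in Section VI, the best common factor is $2$.

## VIII. Conclusion

We have determined how much global performance must be given up when agents solve the local tracking problems of [1] more accurately. For the degree-weighted cost, the trade-off depends on the graph only through $\kappa_{\mathcal G}$, and its worst case is $\ell/(2\sqrt{\ell-1})$. The frozen forecast, in the limit of fast sampling and vanishing discount, lies at the globally optimal end of this curve. Perfect forecasts lie at the other end, where the loss on a cycle grows linearly with the number of agents.

Our decentralized designs guarantee local optimality for the weighted sum of the costs. Whether they can be modified to give the agent-by-agent guarantee of Proposition 6 is left open, as is the exact trade-off for the unweighted sum on irregular graphs.
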